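# Matching Multi-Task Reinforcement Learning with a Lifelong Bayesian Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many tasks a lifelong reinforcement learner needs in order to match a learner that can access its tasks simultaneously. Tasks are drawn from an arbitrary unknown distribution over a class of $e^\ell$ MDPs. For every multi-task algorithm on $k$ tasks, a lifelong learner with the same number of episodes per task matches its average loss within $\varepsilon$ after $O(k^3\ell^2/\varepsilon^4)$ tasks. The underlying Bayesian agent runs the multi-task algorithm on one real task and $k-1$ tasks sampled from its world model. We then show that any backward transfer among $k$ tasks can be replaced by forward transfer over $\tilde O(k\ell^2/\varepsilon^4)$ tasks. Matching lower bounds show that, at constant accuracy, both $k^3\ell^2$ and $k\ell^2$ are optimal up to logarithmic factors.

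## 1 Introduction

Reinforcement learning (RL) agents often face many related tasks and have little time in each. A *multi-task* agent can move freely among them. It can find a question in one task, answer it in a second, and return to the first to use the answer. A *lifelong* agent meets the tasks one at a time and cannot return. It must rely on earlier tasks helping later ones (forward transfer), or revise its old policies using later data (backward transfer).

Fu, Yu, Littman and Konidaris [1] identify sequential arrival as the difficulty that separates their setting from multi-task RL. They address it with a Bayesian world model, evaluate it on sequential versions of multi-task benchmarks, and observe transfer in both directions. Their analysis concerns a single task with a given prior. This leaves two basic questions. Can a lifelong agent with a world model do everything a multi-task agent can? And can backward transfer achieve anything that forward transfer cannot?

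Learning the task distribution does not give a useful answer. Over a model class $\mathcal M$, it takes on the order of $|\mathcal M|$ tasks even if each task is revealed completely. Competing with an agent that knows the distribution can also take exponentially many tasks [2].

We answer both questions with bounds polynomial in $\ell=\ln|\mathcal M|$, without structural assumptions on the tasks.

**1)** Every multi-task learner for $k$ tasks can be matched by a lifelong learner. At constant accuracy, the worst-case number of tasks required is $\tilde\Theta(k^3\ell^2)$ (Theorems 4.4 and 5.1). In particular, lifelong and multi-task RL have polynomially related sample complexity in finite MDPs.

**2)** Every learner that visits $k$ tasks once and then uses backward transfer can be matched by forward transfer alone. The worst-case number of tasks required is $\tilde\Theta(k\ell^2)$ (Theorems 4.8 and 5.1).

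Neither conversion spends an extra episode in any task.

## 2 Background

A task is an episodic MDP with horizon $H$, finite state and action sets, and finitely many possible rewards in $[0,1]$. Tasks belong to a known finite class $\mathcal M$, and $\ell=\ln|\mathcal M|$. They are drawn independently from an unknown distribution $P\in\Delta(\mathcal M)$.

The learner has $n$ episodes in each task. In each episode it selects a deterministic policy, possibly at random, and observes the trajectory. It also outputs a final policy for the task. The *record* $x$ of a task lists these policies and trajectories. Performance is measured by any known loss $c(M,x)\in[0,1]$. The main examples are

$$
\text{regret: }\ \frac1{nH}\sum_{t=1}^n\big(V_M^*-V_M^{\pi_t}\big),\qquad\quad \text{final gap: }\ \frac1H\big(V_M^*-V_M^{\hat\pi}\big).
$$

We compare three kinds of learners, each a special case of the one before.

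- A *multi-task learner* interleaves episodes from its tasks in any adaptive order and chooses all final policies at the end.
- A *deferred learner* explores its tasks in order without returning, but still chooses all final policies at the end. It can use backward transfer.
- A *lifelong learner* explores in order and commits to each final policy before the next task arrives. It can use only forward transfer.

Let $R(\mathcal B,P)$ be the expected loss of a learner $\mathcal B$, averaged over its tasks. Throughout, $\mathcal A$ is a given learner for $k$ tasks, and $r(P)=R(\mathcal A,P)$.

A Bayesian agent has a finitely supported prior $\nu$ on $P$. Its uncertainty about a task $M$ splits as

$$
\operatorname{Ent}(M)=\operatorname{Ent}(M\mid P)+\eta,\qquad \eta=I(P;M)\le\ell .
$$

The first term is aleatory and the second is epistemic. Only $\eta$ enters our Bayesian bounds. We write $Z_{a:b}$ for $(Z_a,\dots,Z_b)$ and measure information in nats.

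## 3 Related work

One line of work designs lifelong algorithms for particular kinds of shared structure. Wilson et al. [3] and Fu et al. [1] use hierarchical Bayesian models, and Brunskill and Li [4] analyze a small number of well-separated MDPs. For shared linear representations, guarantees with simultaneous access [5] came before sequential ones, which have needed separate algorithms and assumptions such as task diversity or ellipsoidal action sets [6]. Our conversion treats the multi-task algorithm as a black box. Its use of sampled tasks resembles generative replay [7]. The terms forward and backward transfer follow [8].

A second line compares sequential and unrestricted access outside RL. Joseph et al. [9] simulate fully interactive private protocols sequentially, at a cost depending on how privacy losses compose. Joseph, Mao and Roth [10] prove an exponential separation in that setting. Closest to our access model, Adar and Fischer [11] separate "forward-only" from fully adaptive testing of distributions over strings. They count total queries, so their sequential tester may read an entire sample. Our fixed budget per task rules this out.

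The proofs use several existing ideas. The Hellinger inequality in Appendix A is due to Jayram [12], and was applied to lower bounds for interactive estimation in [13, 14]. Conditioning on extra samples to remove correlations is the pinning, or information-theoretic de Finetti, argument [15, 16, 17]. Charging loss to information gain and then applying minimax duality follows [18, 19], and [20] measures information about a coarse class of models. The mixture bound in Appendix C is standard [21]. Our hard instances are inspired by key predistribution [22]. To our knowledge, the two conversions and their matching lower bounds are new.

## 4 Lifelong Reinforcement Learning with Imagined Tasks

The agent supplies the multi-task learner with the missing tasks by sampling them from its world model. Let $D_i$ be its history after task $i$. A *transcript* of $\mathcal A$ lists all its choices and observations, including its final policies.

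> **Algorithm 1.** Input: a multi-task learner $\mathcal A$ for $k$ tasks, and a prior.
>
> For each arriving task $M_i$, $i=1,\dots,N$:
>
> 1. Compute the world model $Q_i=\Pr(M_i=\cdot\mid D_{i-1})$.
> 2. Place the real task in a uniformly random slot $J_i\in[k]$. Fill the other slots with independent samples from $Q_i$.
> 3. Run $\mathcal A$, playing the episodes of slot $J_i$ in the real task and simulating the rest. Call the transcript $\tau_i$.
> 4. Output the final policy of slot $J_i$, and append $(J_i,\tau_i)$ to the history.

On histories of prior probability zero, $Q_i$ is arbitrary.

The analysis rests on two observations. First, if replacing all sampled tasks by real ones would change the behavior of $\mathcal A$, then a single real task already gives evidence against the world model. Second, the agent does not have to learn $P$. It suffices to track what it learns about a short list of tasks that it never meets.

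### 4.1 Sample Complexity Analysis

Fix $P,Q\in\Delta(\mathcal M)$. For $B\subseteq[k]$, let $\Pi_B$ be the law of the transcript when the tasks in $B$ are drawn from $P$ and the others from $Q$, all independently.

**Lemma 4.1.** *If the real task has law $P$ and the world model is $Q$, one iteration of Algorithm 1 has expected loss at most*
$$
r(P)+3\Big(\sum_{j=1}^k \mathrm{KL}(\Pi_{\{j\}}\|\Pi_\varnothing)\Big)^{1/2}.
$$

Averaged under a prior, these divergences become information gains. We are free to choose what the information is about.

**Lemma 4.2.** *Let $(\Phi,M_1,\dots,M_N)$ have any finitely supported joint law, and run Algorithm 1 with this law as its prior. Put $P_i=\Pr(M_i=\cdot\mid D_{i-1},\Phi)$. The expected average loss is at most*
$$
\frac1N\sum_{i=1}^N\mathbb E\,r(P_i)+3\sqrt{\frac{k\,I(\Phi;D_N)}N}.
$$

The natural choice $\Phi=P$ can carry an amount of information exponential in $\ell$. Instead, we introduce *ghost tasks* $Z_1,Z_2,\dots$, drawn independently from $P$ and used only in the analysis.

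**Lemma 4.3.** *Let $D$ be a finite random variable that is independent of the ghost tasks given $P$.*

*(a) For $t\le t'$, we have $I(Z_{t+1:t'};D\mid Z_{1:t})\le(t'-t)\eta$.*

*(b) For $a,b\ge1$ and any interval $T$ of nonnegative integers,*
$$
\sum_{t\in T}I(Z_{t+1:t+a};Z_{t+a+1:t+a+b}\mid Z_{1:t},D)\le ab\,\eta .
$$

Intuitively, about $k^2\eta$ ghosts make any $k$ further tasks nearly independent, as knowing $P$ would. They carry only about $k^2\eta^2$ nats. While the agent falls short of $\mathcal A$, it gains on the order of $1/k$ of a nat about them per task. This gives the main result.

**Theorem 4.4.** *Let $\mathcal A$ be any multi-task learner for $k$ tasks. For every prior $\nu$, Algorithm 1 satisfies*
$$
\mathbb E_{P\sim\nu}\big[R(\text{Algorithm 1},P)-r(P)\big]\le3\Big(\frac{k^3\eta^2}N\Big)^{1/4}.
$$
*Moreover, for every $N$ there is a lifelong learner $\mathcal B$ for $N$ tasks such that*
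$$
R(\mathcal B,P)\le r(P)+3\Big(\frac{k^3\ell^2}N\Big)^{1/4}\qquad\text{for every }P\in\Delta(\mathcal M).
$$

The comparison holds separately for each $P$. If $\mathcal A$ exploits some structure whenever it is present, then $\mathcal B$ does too. Discretization extends the result to all finite MDPs.

**Corollary 4.5.** *Consider all MDPs with $S$ states, $A$ actions, horizon $H$ and rewards in $\{0,1\}$, under the regret or final-gap loss. For every multi-task learner for $k$ tasks and every $\varepsilon\in(0,1)$, some lifelong learner for*
$$
N=\tilde O\big(k^3S^4A^2H^2/\varepsilon^4\big)
$$
*tasks has loss at most $r(P)+\varepsilon$ under every task distribution $P$. The dependence on $n$ is logarithmic.*

### 4.2 Prior Mass and Arbitrary Task Order

Fu et al. relate sample complexity to the prior mass near the true task. The corresponding quantity for the true task *distribution* is
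$$
d_N(P)=\inf_{\delta\ge0}\Big\{\delta-\frac1N\ln\nu\big(\{P':\mathrm{KL}(P\|P')\le\delta\}\big)\Big\}.
$$

**Proposition 4.6.** *(a) For every $P$ and $\nu$, Algorithm 1 has loss at most $r(P)+3\sqrt{k\,d_N(P)}$.*

*(b) Let $\mathcal F$ be a finite collection of nonempty subsets of $\mathcal M$. There is a lifelong learner that, for every $F\in\mathcal F$ and every fixed sequence of $N$ tasks from $F$, has expected average loss at most*
$$
\max_{P\in\Delta(F)}r(P)+3\sqrt{k\ln|\mathcal F|/N}.
$$

By (a), $O(k\ln|\mathcal P|/\varepsilon^2)$ tasks suffice when $P$ belongs to a known finite set $\mathcal P$. By (b), worst-case multi-task guarantees transfer without any assumption on task diversity or order.

### 4.3 Backward Transfer

Let $N$ be a multiple of $k$, and divide the tasks into consecutive windows of length $k$. Let $e(i)$ be the last index in the window of task $i$. Write $X_i$ for the policies played and trajectories observed in task $i$.

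Backward transfer uses what later data reveal about an earlier task. A learner may design its later experiments specifically to answer questions raised by that task. The next bound holds for every such design.

**Proposition 4.7.** *For every prior $\nu$ and every learner that explores tasks in order without returning,*
$$
\frac1N\sum_{i=1}^N I\big(M_i;X_{i+1:e(i)}\mid X_{1:i}\big)\le\eta\,\lceil\log_2k\rceil\sqrt{\frac{2k}N}.
$$

The proof merges tasks into blocks of doubling size and adds ghosts at each scale. Once the information is small, the agent can sample the future from its world model instead of waiting for it.

**Theorem 4.8.** *Let $\mathcal A$ be any deferred learner for $k$ tasks, and let $N$ be a multiple of $k$. There is a lifelong learner $\mathcal B$ for $N$ tasks such that*
$$
R(\mathcal B,P)\le r(P)+\Big(\frac{k\ell^2\lceil\log_2k\rceil^2}N\Big)^{1/4}\qquad\text{for every }P\in\Delta(\mathcal M).
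$$

## 5 Lower Bounds

Both conversions have optimal exponents in $k$ and $\ell$.

**Theorem 5.1.** *There are constants $c_0,C>0$ with the following property. Let $k\ge C$, $\ell\ge C\ln^2k$, $H=1$ and $n=20k$, and use the final-gap loss. Each statement below holds for some class of at most $e^\ell$ deterministic MDPs with $\mathrm{poly}(k,\ell)$ states and actions.*

*(a) There is a multi-task learner for $k$ tasks such that every deferred learner $\mathcal B$, and hence every lifelong learner, for*
$$
N\le c_0\,k^3\ell^2/\ln^2(k\ell)
$$
*tasks has $R(\mathcal B,P)\ge r(P)+1/4$ for some $P$. This also holds for the regret loss.*

*(b) There is a deferred learner for $k$ tasks such that every lifelong learner $\mathcal B$ for*
$$
N\le c_0\,k\ell^2/\ln^2(k\ell)
$$
*tasks has $R(\mathcal B,P)\ge r(P)+1/4$ for some $P$.*

The construction has two kinds of tasks, *locks* and *informants*. There are $md$ informants, where $d$ is $\ell$ up to a logarithm. Each knows passwords for a hidden $1/m$ fraction of the locks. A learner that has already seen some locks can ask informants about them.

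A lifelong learner must instead predict a password before seeing the lock. For this it needs $d$ passwords from one informant. That takes about $md$ questions, or $md/k$ visits, and the informant appears about once in $md$ tasks. The total is $m^2d^2/k$ tasks. Part (a) takes $m\approx k^2$, and part (b) takes $m\approx k$.

The construction for (a) uses a set $\mathcal P$ of distributions with $\ln|\mathcal P|=O(k^2d^2\ln(k\ell))$. It therefore also shows that the bound $k\ln|\mathcal P|$ in Section 4.2 is tight up to a logarithm.

## 6 Conclusion and Discussion

Meeting tasks one at a time costs polynomially many additional tasks and no additional episodes within a task. At constant accuracy, the worst-case price is $\tilde\Theta(k^3\ell^2)$ for replacing simultaneous access and $\tilde\Theta(k\ell^2)$ for replacing backward transfer. A Bayesian world model achieves this without having to converge to the task distribution.

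The results concern expected loss and sample complexity, not running time. Exact posterior inference may be intractable, and the prior-free learners are obtained from a minimax argument. We have not shown that the dependence on $\varepsilon$ is optimal, nor the exponents of $S$, $A$ and $H$ in Corollary 4.5.

## A Proofs for Lemmas 4.1–4.3

We use the standard inequalities
$$
\mathrm{TV}(p,p')^2\le\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p'),\qquad \mathrm{TV}(p,p')^2\le\tfrac12\mathrm{KL}(p\|p').
$$

Let $L_M(x)$ be the product of the probabilities in $M$ of the trajectories in the record $x$, under the recorded policies. Put $L_P=\sum_MP(M)L_M$. For any learner, a transcript $\tau$ with records $x_1,\dots,x_k$ satisfies
$$
\Pr(\tau\mid M_1,\dots,M_k)=\alpha(\tau)\prod_jL_{M_j}(x_j). \tag{1}
$$
Here $\alpha(\tau)$ collects the probabilities of the learner's choices and does not depend on the tasks.

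**Proof for Lemma 4.1.** Put $v_B=\sqrt{\Pi_B}-\sqrt{\Pi_\varnothing}$ and $h(B)=\|v_B\|_2^2$. We first prove Jayram's inequality:
$$
h([k])\le4\sum_jh(\{j\}). \tag{2}
$$

For disjoint $B,B'$, equation (1) gives $\Pi_B\Pi_{B'}=\Pi_{B\cup B'}\Pi_\varnothing$ pointwise. Hence $\|v_B-v_{B'}\|_2^2=h(B\cup B')$. For disjoint sets $B_1,\dots,B_m$, it follows that
$$
\sum_{a<b}h(B_a\cup B_b)=m\sum_a\|v_{B_a}\|_2^2-\Big\|\sum_av_{B_a}\Big\|_2^2\le m\sum_ah(B_a).
$$

When $m$ is even, a uniform perfect matching contains each pair with probability $1/(m-1)$. We can therefore merge the sets in pairs while multiplying $\sum h$ by at most $m/(m-1)$. Start from the singletons, padded with empty sets to a power of two, and repeat. This proves (2), since $\prod_{s\ge1}(1-2^{-s})^{-1}\le4$.

Now define
$$
\bar c(x)=\frac{\sum_MP(M)L_M(x)c(M,x)}{L_P(x)}\in[0,1],
$$
with value zero when $L_P(x)=0$. By (1), whenever $j\in B$, the conditional expected loss of slot $j$ given $\tau\sim\Pi_B$ is $\bar c(x_j)$. Thus the agent's loss is $\frac1k\sum_j\mathbb E_{\Pi_{\{j\}}}\bar c(x_j)$, while $r(P)=\frac1k\sum_j\mathbb E_{\Pi_{[k]}}\bar c(x_j)$.

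Let $K=\sum_j\mathrm{KL}(\Pi_{\{j\}}\|\Pi_\varnothing)$. The two losses differ by at most
$$
\frac1k\sum_j\mathrm{TV}(\Pi_{\{j\}},\Pi_{[k]})\le\frac1k\sum_j\sqrt{h(\{j\})}+\sqrt{h([k])}\le3\sqrt K.\qquad\square
$$

**Proof for Lemma 4.2.** Condition on $(D_{i-1},\Phi)$ and apply Lemma 4.1 to $(P_i,Q_i)$. Let $K_i$ be the resulting sum of divergences.

Under this conditioning, $(J_i,\tau_i)=(j,\tau)$ has probability $\Pi_{\{j\}}(\tau)/k$. Given only $D_{i-1}$, the real task has law $Q_i$, so the probability is $\Pi_\varnothing(\tau)/k$. Therefore
$$
\mathbb EK_i=k\,I(\Phi;J_i,\tau_i\mid D_{i-1}).
$$
The chain rule gives $\sum_i\mathbb EK_i=kI(\Phi;D_N)$. Jensen's inequality finishes the proof. $\square$

**Proof for Lemma 4.3.** Let $f_t=\operatorname{Ent}(Z_{t+1}\mid Z_{1:t},D)$. Conditioning reduces entropy, so every $f_t$ lies in $[\operatorname{Ent}(M\mid P),\operatorname{Ent}(M)]$. This interval has length $\eta$.

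The information in (a) is at most $\sum_{s=t}^{t'-1}(\operatorname{Ent}(M)-f_s)\le(t'-t)\eta$.

For (b), the ghosts are exchangeable given $D$. The summand therefore equals
$$
\sum_{j=0}^{b-1}(f_{t+j}-f_{t+a+j})=\sum_{j=0}^{b-1}\sum_{i=0}^{a-1}(f_{t+i+j}-f_{t+i+j+1}).
$$
For each of the $ab$ pairs $(i,j)$, the sum over $t\in T$ telescopes to at most $\eta$. $\square$

## B Proofs for Theorem 4.4 and Corollary 4.5

**The Bayesian bound.** Let $P_{i,t}$ be the law of $M_i$ given $(D_{i-1},Z_{1:t})$. Let $\mu_{i,t}$ be the law of $Z_{t+1:t+k}$ given the same variables. Every marginal of $\mu_{i,t}$ equals $P_{i,t}$, so
$$
\mathbb E\,\mathrm{KL}(\mu_{i,t}\|P_{i,t}^{\otimes k})=\sum_{a=1}^{k-1}I(Z_{t+1:t+a};Z_{t+a+1}\mid Z_{1:t},D_{i-1}).
$$

Fix an integer $W\ge1$. By Lemma 4.3(b), the sum of this expression over $0\le t<W$ is at most $k^2\eta/2$. Hence a single $t<W$ satisfies
$$
\frac1N\sum_i\mathbb E\,\mathrm{KL}(\mu_{i,t}\|P_{i,t}^{\otimes k})\le\frac{k^2\eta}{2W}.
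$$

The expected average loss of $\mathcal A$ on a fixed tuple of tasks is a $[0,1]$-valued function of the tuple. Its mean under $P_{i,t}^{\otimes k}$ is $r(P_{i,t})$. Its mean under $\mu_{i,t}$ has expectation $\mathbb E\,r(P)$, because the ghosts are independent samples from $P$. Pinsker's and Jensen's inequalities give
$$
\frac1N\sum_i\mathbb E\,r(P_{i,t})\le\mathbb E\,r(P)+\frac k2\sqrt{\frac\eta W}.
$$

Apply Lemma 4.2 with $\Phi=Z_{1:t}$. This choice does not affect the algorithm. Lemma 4.3(a) gives $I(\Phi;D_N)\le(W-1)\eta$, so the excess loss is at most
$$
\frac k2\sqrt{\frac\eta W}+3\sqrt{\frac{k(W-1)\eta}N}.
$$
With $W=\lceil\sqrt{kN}/6\rceil$, this is at most $\sqrt6\,(k^3\eta^2/N)^{1/4}$.

**Removing the prior.** There are finitely many deterministic lifelong learners for $N$ tasks, and every randomized learner is a mixture of them. To each $P$ associate the vector $(R(\mathcal B,P)-r(P))_{\mathcal B}$, indexed by the deterministic learners. The convex hull $\mathcal K$ of these vectors is compact.

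Each point of $\mathcal K$ is the average vector of some finitely supported prior. By the Bayesian bound and $\eta\le\ell$, it has a coordinate at most $\gamma=3(k^3\ell^2/N)^{1/4}$. The minimax theorem gives a probability vector $\lambda$ with $\langle\lambda,v\rangle\le\gamma$ for all $v\in\mathcal K$. The mixture $\lambda$ is the required learner. $\square$

**Proof for Corollary 4.5.** Take $N\ge k$ and $G=N^2n(H+1)S$. Round the initial distribution and each joint distribution of reward and next state to a distribution with entries in $\frac1G\mathbb Z$. Each moves by at most $S/G$ in total variation. The rounded class has
$$
\ell\le(2S^2AH+S)\ln(G+1).
$$

Couple each task with its rounding. The law of an interaction with at most $N$ tasks changes by at most $Nn(H+1)S/G=1/N$. Either loss changes pointwise by at most $2(H+1)S/G\le2/N$.

Apply Theorem 4.4 to the rounded class, and run the resulting learner on the original tasks. Its excess loss is at most $3(k^3\ell^2/N)^{1/4}+6/N$. Solving for $N$ proves the claim. $\square$

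## C Proof for Proposition 4.6

**(a)** Assume $d_N(P)<\infty$. Apply Lemma 4.1 to $(P,Q_i)$, and let $K_i$ be the sum of divergences. Let $\mathbb P_P$ and $\mathbb P_\nu$ be the laws of $D_N$ under $P$ and under the prior. The computation in Lemma 4.2, the chain rule and data processing give
$$
\frac1k\sum_i\mathbb E_PK_i=\mathrm{KL}(\mathbb P_P\|\mathbb P_\nu)\le\mathrm{KL}\big(P^{\otimes N}\,\big\|\,\mathbb E_{P'\sim\nu}(P')^{\otimes N}\big).
$$

Restrict the mixture to $U=\{P':\mathrm{KL}(P\|P')\le\delta\}$. By convexity, the last divergence is at most $N\delta-\ln\nu(U)$. Optimize over $\delta$ and apply Jensen's inequality.

**(b)** Take any prior on pairs $(F,M_{1:N})$ with $M_{1:N}\in F^N$. Apply Lemma 4.2 with $\Phi=F$. Then $P_i\in\Delta(F)$ and $I(\Phi;D_N)\le\ln|\mathcal F|$, so the claimed bound holds on average under the prior. The minimax theorem, applied as in Appendix B, gives one learner for which it holds on every pair. $\square$

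## D Proofs for Proposition 4.7 and Theorem 4.8

**Proof for Proposition 4.7.** We use the following consequence of (1).

$(*)$ Given $P$, the ghosts, all tasks and $X_{1:i-1}$, the law of $X_i$ depends only on $(M_i,X_{1:i-1})$.

Let $L=\lceil\log_2k\rceil$. At level $s\in\{0,\dots,L\}$, split each window into consecutive blocks of length $2^s$, with the last block possibly shorter. For a block $B$ ending at $v$, let $F_B=X_{v+1:e(v)}$ be the remaining data in its window. Define
$$
a_t(B)=I(M_B;F_B\mid X_{1:v},Z_{1:t}),\qquad A_s(t)=\sum_{B\text{ at level }s}a_t(B).
$$
We must bound $A_0(0)$, and we know that $A_L(t)=0$.

*Step 1: adding ghosts.* For $t\le t'$, the chain rule gives
$$
a_t(B)\le a_{t'}(B)+\sum_{i=v+1}^{e(v)}I(Z_{t+1:t'};X_i\mid X_{1:i-1},Z_{1:t}).
$$
Each index $i$ occurs for at most $k/2^s$ blocks at level $s$. Summing over blocks and applying Lemma 4.3(a) with $D=X_{1:N}$ yields
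$$
A_s(t)\le A_s(t')+k2^{-s}(t'-t)\eta. \tag{3}
$$

*Step 2: merging blocks.* Suppose a block $B$ at level $s+1$ consists of $B_1=\{u,\dots,w\}$ and $B_2=\{w+1,\dots,v\}$. All information terms in this step are also conditioned on $Z_{1:t}$. Since $F_{B_1}=(X_{B_2},F_B)$,
$$
\begin{aligned}
a_t(B_1)&\le I(M_{B_1};M_{B_2},X_{B_2},F_B\mid X_{1:w})\\
&=I(M_{B_1};M_{B_2}\mid X_{1:w})+I(M_{B_1};F_B\mid X_{1:v},M_{B_2}).
\end{aligned}
$$
The chain-rule term for $X_{B_2}$ vanishes by $(*)$. The last term above and $a_t(B_2)$ add up to $a_t(B)$.

For the first term, $(*)$ gives
$$
I(M_{B_1};M_{B_2}\mid X_{1:w})\le I(M_{B_1},X_{B_1};M_{B_2}\mid X_{1:u-1})=I(M_{B_1};M_{B_2}\mid X_{1:u-1}).
$$
Call the right side $b_t(B)$. Set $b_t(B)=0$ if $B$ consists of a single block at level $s$. We have shown that
$$
A_s(t)\le A_{s+1}(t)+\sum_{B\text{ at level }s+1}b_t(B). \tag{4}
$$

*Step 3: choosing the number of ghosts.* The tuple $(X_{1:u-1},Z_{1:t},M_B)$ has the same law as $(X_{1:u-1},Z_{1:t+|B|})$. By Lemma 4.3(b), the sum of $b_t(B)$ over any interval of values of $t$ is at most $|B_1||B_2|\eta$. Also $\sum_B|B_1||B_2|\le2^{s-1}N$.

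Thus, for any $t$ and $W\ge1$, some $t'\in\{t,\dots,t+W-1\}$ has $\sum_Bb_{t'}(B)\le2^{s-1}N\eta/W$. Combining (3) and (4),
$$
A_s(t)\le A_{s+1}(t')+\frac{2^{s-1}N\eta}W+k2^{-s}(W-1)\eta .
$$
For $W=\lceil2^s\sqrt{N/(2k)}\rceil$, the last two terms total at most $\eta\sqrt{2kN}$. Iterating over the $L$ levels gives $A_0(0)\le L\eta\sqrt{2kN}$. $\square$

**Proof for Theorem 4.8.** Fix a prior, and explore each window with a fresh run of $\mathcal A$. By (1), the conditional law of its final policies given the window's data does not depend on the tasks.

At the end of task $i$, sample a continuation $\tilde X_{i+1:e(i)}$ from its predictive law given $X_{1:i}$. Output a policy drawn as $\mathcal A$ would draw it for task $i$ on the completed window. Then discard the continuation and resume the real exploration. This defines a lifelong learner.

Given $X_{1:i}$, the sampled continuation has the same law as the real one, but is independent of $M_i$. By Pinsker's inequality, the expected loss on task $i$ increases by at most
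$$
\sqrt{\tfrac12 I(M_i;X_{i+1:e(i)}\mid X_{1:i})}.
$$
Jensen's inequality and Proposition 4.7 bound the average increase by $(k\eta^2L^2/(2N))^{1/4}$. Remove the prior as in Appendix B. $\square$

## E Proof for Theorem 5.1

Here $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in $k$ and $\ell$.

**Parameters.** Let $d=\lfloor\ell/(77\ln(k\ell))\rfloor$. For large $C$, we have $d\ge(C/231)\ln k-1$. Let $q$ be the least power of two that is at least $(kd)^6$. Let $m$ be the largest power of two that is at most $k^2/400$ in part (a), or at most $k/400$ in part (b). Put $Y=md$, and fix $U\subset\mathbb F_q$ of size $q/m$.

**Worlds.** A world consists of a secret $\sigma\in\mathbb F_q$ and, for each $y\in[Y]$, two polynomials $u_y,g_y$ over $\mathbb F_q$ of degree less than $d$. Choose all of them independently and uniformly. Say that $y$ *knows* $z\in\mathbb F_q$ if $u_y(z)\in U$. These events have probability $1/m$, are independent across $y$, and are $d$-wise independent across $z$.

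In a given world, a task is equally likely to be of either kind below. Its initial state displays its kind and label.

- An *informant* has a uniform label $y\in[Y]$. If $y$ knows $z$, the action $\mathrm{ask}(z)$ leads to the terminal state $g_y(z)$.
- A *lock* has a uniform label $z\in\mathbb F_q$. It is *jammed* if more than $4d$ informants know $z$. Otherwise, $\mathrm{try}(y,w)$ opens it when $y$ knows $z$ and $w=g_y(z)$.

In part (a), opening a lock leads to the terminal state $\sigma$. Every task also has actions $\mathrm{claim}(w)$, $w\in\mathbb F_q$, which pay one when $w=\sigma$. In part (b), opening a lock pays one. All other rewards are zero, and all other transitions lead to a terminal state $\bot$.

An informant is specified by $(y,u_y,g_y,\sigma)$. A lock is specified by $z$, $\sigma$ and at most $4d$ pairs $(y,w)$. Across all worlds, therefore,
$$
|\mathcal M|\le q^{2d+2}+q^{8d+2}\le q^{11d}\le e^\ell .
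$$

For fixed $z$, the number $\kappa$ of informants that know $z$ is binomial with mean $d$. We have $\Pr(\kappa>4d)\le(e/4)^{4d}\le4^{-d}$ and $\Pr(\kappa<d/2)=o(1)$.

**The learner for part (a).** It spends one episode in each task to read the labels. It then asks every informant about every lock. If any question returns a password, it returns to that lock, opens it, and reads $\sigma$. This takes at most $k$ episodes per task. It claims $\sigma$ in all remaining episodes and in all final policies.

With probability $1-o(1)$, the labels are distinct, each kind occurs at least $k/4$ times, and no lock is jammed. Distinctness uses $k^2/Y\le800/d$. Given such labels, there are at least $k^2/16$ pairwise independent events "$y$ knows $z$". By Chebyshev's inequality, the probability that none occurs is at most $16m/k^2\le0.04$. Since $k/n=0.05$, either loss satisfies
$$
\mathbb E\,r(P)\le0.09+o(1).
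$$

**The learner for part (b).** It asks each informant about all earlier locks. At the end, it assigns each lock a password if it has found one.

Consider a lock in position $j$ with $d/2\le\kappa\le4d$. Given the world and the label, each later task independently supplies a password with probability $\kappa/(2Y)\ge1/(4m)$. Informants have zero loss, so
$$
\mathbb E\,r(P)\le\frac1k\sum_{j=1}^k\Big(1-\frac1{4m}\Big)^{k-j}+o(1)\le\frac{4m}k+o(1)\le0.01+o(1).
$$

**The sequential lower bound.** Put $V=\lfloor md/(6n)\rfloor$, and suppose $N\le YV/3$. In both parts $V=\Omega(d)$, so $Y2^{-V}+Y2^{-d}=o(1)$. Moreover,
$$
YV/3=\Theta(m^2d^2/k).
$$
This is $\Theta(k^3d^2)$ in (a) and $\Theta(kd^2)$ in (b), so it covers the ranges in the theorem when $c_0$ is small. In both parts $N\le k^3d^2$.

Call it a *success* if $\mathcal B$ tries $(y,g_y(z))$ on lock $z$ during an episode, or claims $\sigma$ in an episode or a final policy. In part (b), also count such a try in a final policy. Consider the *sealed process*, in which locks never open and claims never pay. It agrees with the real process until the first success. It therefore suffices to bound the probability of a success in the sealed process.

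*Step 1: no informant appears often.* The probability that some label $y$ occurs at least $V$ times is at most
$$
Y\binom NV(2Y)^{-V}\le Y(e/6)^V\le Y2^{-V}.
$$
Otherwise, each label receives at most $T=nV\le md/6$ questions.

*Step 2: no informant reveals $d$ values.* Fix $y$, and condition on all randomness except $u_y$. The sealed process is then determined by whether each new point asked of $y$ is known to it.

Specify the positions, among its first $T$ questions, of the first $d$ distinct known points. This choice determines all answers up to the last such position, and hence determines the $d$ points. They are all known with probability $m^{-d}$. The probability that any label reveals $d$ values within its first $T$ questions is therefore at most
$$
Y\binom Tdm^{-d}\le Y(e/6)^d\le Y2^{-d}.
$$

*Step 3: arriving locks have no revealed password.* While every informant has revealed fewer than $d$ values, at most $Yd$ points have a revealed password. A new lock label is uniform and independent of the past. The probability that any lock arrives at one of these points is at most $NYd/q=o(1)$.

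*Step 4: guesses fail.* No informant is queried between the arrival of a lock and a try that counts as a success. Outside the events above, every such try is therefore made when fewer than $d$ values of $g_y$ have been revealed, none of them at $z$. Conditional on any such history, $g_y(z)$ is uniform, so the try succeeds with probability $1/q$.

The sealed process is independent of $\sigma$, so each claim also succeeds with probability $1/q$. There are at most $N(n+1)$ attempts, and $N(n+1)/q=o(1)$.

The total probability of a success is thus $o(1)$. Without a success, no policy played or output earns a reward. The expected average loss is therefore at least $1-o(1)$ in (a). In (b), a task is an openable lock with probability $1/2-o(1)$, so the loss is at least $1/2-o(1)$.

For large $C$, both values exceed $\mathbb E\,r(P)+1/4$. Hence some world has $R(\mathcal B,P)\ge r(P)+1/4$. $\square$
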